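# Sharp Degree Bounds for Popov Type Lyapunov Operators of Uncertain Linear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what can be gained when the quadratic Lyapunov operator in the quantum Popov condition, which is affine in a quadratic Hamiltonian perturbation, is allowed to be a polynomial of degree $d$ in that perturbation. Consider a linear quantum system with damping rate $\kappa\to0$ and $m$ perturbed modes, whose normal mode energies, ordered by frequency, change sign $\sigma$ times. Under nondegeneracy assumptions, the largest sector that degree $d$ can certify has exact order $\kappa^{1/(d+1)}$ if $d<\min\{2\sigma+1,2m\}$, and is bounded away from zero otherwise. If $\sigma\ge1$, the Popov operator certifies only order $\kappa$. For $n$ modes, arbitrary damping and an arbitrary set of quadratic perturbations, degree $4n-2$ gives a necessary and sufficient stability condition. A compact set is constructed for which no lower degree suffices. For full sectors, the worst case degree lies between $2n-1$ and $4n-2$.

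## I. Introduction

This paper studies the limits of the method used by James, Petersen and Ugrinovskii [1] to prove robust mean square stability of linear quantum systems. The system Hamiltonian is $H_1+H_2$, where $H_2$ is an unknown constant quadratic perturbation lying in a sector. The small gain condition of [2] uses one quadratic Lyapunov operator $V$ for all perturbations. The Popov condition of [1] uses $V+\theta H_2$. These operators have degrees zero and one in the perturbation. We ask how much each further degree can gain, and where the gain stops.

The corresponding classical objects are parameter dependent Lyapunov functions. Their relation to the Popov criterion is developed in [6], general affine dependence is used in [7], and polynomial dependence of sufficiently high degree is known to be exact [8]. For $\nu$ states, published sufficient degrees include $\nu(\nu+1)/2-1$ for one parameter [9] and $2\nu q$ for $q$ parameters [10]. In the quantum setting, work following [1] has treated nonquadratic perturbations [3], [4] and guaranteed cost [5], again through sufficient conditions. We are not aware of earlier lower bounds on the degree required for Hamiltonian perturbations, or of sharp estimates of the loss incurred at a lower degree.

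Our main result, Theorem 2, concerns the sector of [1] and weakly damped systems satisfying two nondegeneracy assumptions. Let $\kappa$ be the damping rate, $m$ the number of perturbed modes, and $\sigma$ the number of sign changes in the energies of the normal modes. The certifiable sector bound has order
$$\kappa,\quad \kappa^{1/2},\quad \kappa^{1/3},\quad\ldots$$
in degrees $0,1,2,\ldots$, until the degree reaches $\min\{2\sigma+1,2m\}$. From that degree on, it is bounded away from zero. Thus each degree up to this threshold improves on the previous one by an unbounded factor. In contrast, when $\sigma\geq1$, the term $\theta H_2$ improves on a fixed Lyapunov operator by only a bounded factor. For $n$ modes the threshold can be $2n-1$, even for an annihilation-only system with one coupling operator.

We also find the exact degree required when the set of quadratic perturbations is arbitrary. It is $4n-2$ (Theorems 1 and 3). For full sectors, our worst case bounds $2n-1$ and $4n-2$ differ by a factor of two, and we do not close this gap. All of the lower bounds concern Lyapunov operators that are quadratic in the system variables.

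Three ingredients are classical. The upper bound uses Hermite's form and the two-variable polynomial calculus of Kalman [11]; see also [10]. This gives degree $4n-1$, and one more step gives $4n-2$. Lemma 3 is a special case of results of Kostant [12] and Dixmier [13]. Formula (10) is a definitizing polynomial in the sense of Krein and Langer [14].

Section II describes the systems and proves the general upper bound. Section III classifies conserved quantities of low degree. Section IV treats the sector, and Section V treats general perturbation sets. Section VI gives a two mode example whose stability margin is infinite while its Popov margin tends to zero. Section VII concludes.

## II. Quantum Systems

We write the linear systems of [1] in quadratures. Let $a_j=(q_j+ip_j)/\sqrt2$ be the annihilation operators and let $x=(q_1,p_1,\ldots,q_n,p_n)^T$. The matrix $J$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, its size being clear from the context. The space of real symmetric $k\times k$ matrices is $\mathbb S^k$. The scattering matrix plays no role, and additive constants in Hamiltonians are ignored. Let
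$$H_1=\tfrac12x^TR_0x,\qquad H_2=\tfrac12x^TC^T\Delta Cx,\qquad L=\sqrt\kappa\,Nx .$$
Here $R_0\in\mathbb S^{2n}$, $C\in\mathbb R^{2m\times2n}$, $\kappa>0$, and $N$ is a complex matrix with one row for each coupling operator. The constant matrix $\Delta$ belongs to a set $\mathcal D\subset\mathbb S^{2m}$.

The change to quadratures is unitary and maps the Hermitian perturbation matrices of [1] onto $\mathbb S^{2m}$. Hence the class $\mathcal W_2$ of [1] is the sector
$$\mathcal D_r=\{\Delta\in\mathbb S^{2m}:0\le\Delta\le rI\},\qquad r=4/\gamma .$$
Define
$$R(\Delta)=R_0+C^T\Delta C,\qquad F(\Delta)=JR(\Delta),\qquad A(\Delta)=F(\Delta)+\kappa D,$$
where $D=J\,\mathrm{Im}(N^\dagger N)$. We often omit the argument $\Delta$. The generator of the system satisfies
$$\mathcal G(x)=Ax,\qquad \mathcal G(x^TPx)=x^T(A^TP+PA)x+\lambda_P \tag{1}$$
for $P\in\mathbb S^{2n}$, where $\lambda_P$ is a scalar; see [1], [15].

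**Definition 1** (see [1]). The system is *robustly mean square stable* on $\mathcal D$ if each $\Delta\in\mathcal D$ admits constants $c_1,c_2>0$ and $c_3\ge0$ such that, for all initial states and all $t\ge0$,
$$\langle x(t)^Tx(t)\rangle\le c_1e^{-c_2t}\langle x^Tx\rangle+c_3 . \tag{2}$$

The following fact is standard; compare [15].

**Lemma 1.** *The system is robustly mean square stable on $\mathcal D$ if and only if $A(\Delta)$ is Hurwitz for all $\Delta\in\mathcal D$.*

*Proof:* By (1), the symmetrized second moments satisfy $\dot\Sigma=A\Sigma+\Sigma A^T+\text{constant}$. This gives (2) when $A$ is Hurwitz. Conversely, apply (2) to a coherent state with mean $\rho\xi$, divide by $\rho^2$, and let $\rho\to\infty$. The result is $|e^{At}\xi|^2\le c_1e^{-c_2t}|\xi|^2$ for all $\xi\in\mathbb R^{2n}$. $\Box$

### A. Polynomial Lyapunov Operators

**Definition 2.** A *certificate of degree $d$* on $\mathcal D$ is a polynomial map $P:\mathbb S^{2m}\to\mathbb S^{2n}$, of total degree at most $d$, such that
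$$P(\Delta)>0,\qquad A(\Delta)^TP(\Delta)+P(\Delta)A(\Delta)<0\qquad\forall\Delta\in\mathcal D. \tag{3}$$
Its coefficients may depend in any way on the system, on $\kappa$ and on $\mathcal D$.

For $V=x^TP(\Delta)x$ with $P(\Delta)>0$, condition (3) is equivalent to the inequality $\mathcal G(V)+cV\le\lambda$ used in [1], [16], for some $c>0$ and $\lambda$. One direction follows from (1), and the other follows by testing on large coherent states. The operator $V+\theta H_2$ constructed in [1] corresponds to a certificate of the form
$$P(\Delta)=P_0+\tfrac\theta2C^T\Delta C. \tag{4}$$

We now construct a certificate that works whenever the system is stable. Let $\chi(s)=\det(sI-A)$ and put
$$h(s,t)=\frac{\chi(s)\chi(t)-\chi(-s)\chi(-t)}{s+t},\qquad p(s,t)=\frac{\chi'(s)\chi(t)+\chi(s)\chi'(t)-h(s,t)}{s+t}.$$
The first numerator vanishes at $t=-s$. So does the second, because differentiation gives $h(s,-s)=\chi'(s)\chi(-s)+\chi(s)\chi'(-s)$. Thus $h$ and $p$ are polynomials in $s$, $t$ and the entries of $A$, symmetric in $s$ and $t$. For $f=\sum f_{jl}s^jt^l$, write $f[A]=\sum f_{jl}(A^T)^jA^l$.

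**Theorem 1.** *For any $n$ mode system of the above form and any set $\mathcal D$, robust mean square stability on $\mathcal D$ is equivalent to the existence of a certificate of degree $4n-2$. One may take $P(\Delta)=p[A(\Delta)]$.*

*Proof:* A certificate implies stability by Lyapunov's theorem and Lemma 1. Conversely, let $A$ be Hurwitz. We have $((s+t)f)[A]=A^Tf[A]+f[A]A$ and $\chi(A)=0$. Therefore
$$A^Th[A]+h[A]A=-\chi(-A)^T\chi(-A),\qquad A^Tp[A]+p[A]A=-h[A].$$
The matrices $A$ and $-A$ have no common eigenvalue, so $\chi(-A)$ is nonsingular. The first equation gives $h[A]>0$, and the second then gives $p[A]>0$ and (3).

The polynomial $\chi$ is jointly homogeneous of degree $2n$ in $s$ and $A$. Hence $p[A]$ is homogeneous of degree $4n-2$ in $A$, and $A$ is affine in $\Delta$. $\Box$

## III. Conserved Quantities of the Perturbed Hamiltonian

The lower bounds come from the fact that, for small $\kappa$, a certificate is almost conserved by the undamped motion.

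**Lemma 2.** *Let $F$ be real and let $T^{-1}FT$ be diagonal and purely imaginary. If $P$ is real symmetric and $F^TP+PF\le\varepsilon I$ with $\varepsilon\ge0$, then*
$$\|F^TP+PF\|\le\varepsilon\left(1+\|T^{-1}\|^2\,\mathrm{Tr}\,T^\dagger T\right).$$

*Proof:* The matrix $T^\dagger(F^TP+PF)T$ has zero diagonal. Hence $Z=\varepsilon I-F^TP-PF\ge0$ satisfies $\|T^\dagger ZT\|\le\mathrm{Tr}\,T^\dagger ZT=\varepsilon\,\mathrm{Tr}\,T^\dagger T$. $\Box$

We call a polynomial map $P:\mathbb S^{2m}\to\mathbb S^{2n}$ *conserved* if $F^TP+PF=0$ for all $\Delta$. Since $F^T=-RJ$, this holds exactly when $JP$ commutes with $F$. In particular, the symmetric matrices
$$Q_l(\Delta)=R(\Delta)F(\Delta)^{2l},\qquad l=0,1,\ldots,$$
are conserved, and $Q_l$ has degree at most $2l+1$. The first of them represents the total energy, which is the quantity exploited in [1].

We first describe all conserved polynomials when the whole Hamiltonian is free to vary. A proof is included for completeness.

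**Lemma 3** (see [12], [13]). *Let $P:\mathbb S^{2m}\to\mathbb S^{2m}$ be a homogeneous polynomial of degree $d$ such that $JP(X)$ commutes with $JX$ for all $X$. Then*
$$P(X)=\sum_{2l+1\le d}\phi_l(X)\,X(JX)^{2l},$$
*where each $\phi_l$ is a real homogeneous polynomial of degree $d-2l-1$.*

*Proof:* The commutation identity extends to complex symmetric $X$. Call $X$ regular if $JX$ is nonderogatory. For regular $X$ there is a unique expansion
$$JP(X)=\sum_{j=0}^{2m-1}\psi_j(X)(JX)^j .$$
By Cramer's rule, $\psi_j$ is a rational function. Near each regular point it can be written with a homogeneous denominator that does not vanish there. Its denominator $g_j$ in lowest terms is therefore homogeneous and nonzero at every regular point.

There is a complex plane whose nonzero elements are all regular. To see this, let $U$ be the upper shift matrix of size $2m$, and let $W$ be the antidiagonal matrix with $W_{j,2m+1-j}=(-1)^j$. Then $W$ is skew symmetric and nonsingular, while $WU$ and $WU^T$ are symmetric. Choose $T$ with $T^TWT=J^{-1}$, and put $X=T^TW(\alpha U+\beta U^T)T$. Then $JX$ is similar to $\alpha U+\beta U^T$. Unless $\alpha=\beta=0$, this is an unreduced upper or lower Hessenberg matrix, and so it is nonderogatory.

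A homogeneous polynomial of positive degree has a nontrivial zero on every complex plane. Hence $g_j$ is constant. Thus $\psi_j$ is a polynomial, homogeneous of degree $d-j$, and it is zero if $j>d$. Finally, $J^{-1}(JX)^j$ is symmetric for odd $j$ and skew symmetric for even $j$. Taking the real symmetric part of the expansion of $P$ proves the lemma. $\Box$

When only some of the modes are perturbed, we use the following assumption. Partition $F(0)$ into blocks $F_{jl}$, $j,l\in\{1,2\}$, with $F_{11}$ of size $2m$.

**(A1)** We have $1\le m\le n$ and $C=[C_1\ \ 0]$, with $C_1$ square and nonsingular. The eigenvalues of $F_{22}$ are distinct, and $F_{12}v\ne0$ for every eigenvector $v$ of $F_{22}$.

Any $C$ for which $CJC^T$ is nonsingular takes this form after a symplectic change of variables. For $m=n$, the assumption says only that $C$ is nonsingular.

**Lemma 4.** *Assume (A1), and let $P$ be a conserved polynomial of degree at most $d$. If $d<2m$, or if $m=n$, then*
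$$P(\Delta)=\sum_{2l+1\le d}\phi_l(\Delta)Q_l(\Delta), \tag{5}$$
*where each $\phi_l$ is a real polynomial of degree at most $d-2l-1$.*

*Proof:* Use the variable $X=C_1^T\Delta C_1$, so that $F=F(0)+\mathrm{diag}(JX,0)$. Let $Y^{(e)}$ be the homogeneous part of degree $e$ of $Y=JP$, with $Y^{(-1)}=0$.

The terms of degree $d+1$ in $FY=YF$ show that $Y^{(d)}$ commutes with $\mathrm{diag}(JX,0)$. Since $X$ is generically nonsingular, $Y^{(d)}$ is block diagonal, and Lemma 3 applies to its first block. After subtracting from $P$ a sum of the form (5), we may therefore assume that $Y^{(d)}=\mathrm{diag}(0,Z)$. By induction on $d$, it remains to prove that $Z=0$. There is nothing to prove if $m=n$.

The terms of degree $d$ in $FY=YF$ give
$$F_{22}Z=ZF_{22},\qquad F_{12}Z=-JXY^{(d-1)}_{12}.$$
Let $v$ be an eigenvector of $F_{22}$. By the first identity, $Zv=z(X)v$ for a scalar polynomial $z$ of degree at most $d$. Put $b=JF_{12}v\ne0$. The second identity gives $z\,b=XY^{(d-1)}_{12}v$, and so
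$$z(X)\,\mathrm{adj}(X)\,b=(\det X)\,Y_{12}^{(d-1)}v .$$
The determinant of a symmetric matrix of indeterminates is irreducible over $\mathbb C$, and here it has degree $2m$. Some entry of $\mathrm{adj}(X)b$ is a nonzero polynomial of degree $2m-1$. Thus $\det X$ divides $z$, which forces $z=0$ because $d<2m$. The eigenvectors of $F_{22}$ form a basis, so $Z=0$. $\Box$

## IV. The Sector Bounded Case

Fix $R_0$, $C$ and $N$. We compare three kinds of margin:

- $r_d(\kappa)$ is the supremum of the $r$ for which $\mathcal D_r$ has a certificate of degree $d$.
- $r_{\rm P}(\kappa)$ is the same supremum for certificates of the form (4), with any real $\theta$.
- $r_*(\kappa)$ is the supremum of the $r$ for which the system is robustly mean square stable on $\mathcal D_r$.

The frequency domain condition of [1] produces a certificate of the form (4), so it cannot certify more than $r_{\rm P}$. By Theorem 1,
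$$r_0\le r_{\rm P}\le r_1\le r_2\le\cdots\le r_{4n-2}=r_* .$$

Our second assumption is that the normal modes have distinct frequencies and that each is damped to first order in $\kappa$.

**(A2)** The eigenvalues of $F(0)$ are $\pm i\omega_j$, with $0<\omega_1<\cdots<\omega_n$. Moreover $\mathrm{Re}(u_j^\dagger Dv_j)<0$ for all $j$, where $v_j$ and $u_j$ are right and left eigenvectors for $i\omega_j$ with $u_j^\dagger v_j=1$.

Both assumptions hold, after a unitary change of modes, for generic systems with $m\le n$ in the annihilation-only class of [1, Observation 1].

Let $T$ have as its columns the vectors $v_j$ and their conjugates. For Hermitian $P$, the $(j,l)$ entry of $T^\dagger(F(0)^TP+PF(0))T$ is
$$(\lambda_l-\lambda_j)(T^\dagger PT)_{jl}, \tag{6}$$
where $\lambda_1,\ldots,\lambda_{2n}$ are the eigenvalues of $F(0)$. Hence $T^\dagger P(0)T$ is diagonal for every conserved $P$. In particular $T^\dagger R_0T$ is diagonal and nonsingular. We define
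$$\epsilon_j=\mathrm{sgn}(v_j^\dagger R_0v_j),\qquad \sigma=\#\{j:\epsilon_j\ne\epsilon_{j+1}\},\qquad d_*=\min\{2\sigma+1,\,2m\}. \tag{7}$$
The $\epsilon_j$ are the Krein signatures. If $H_1=\sum\mu_ja_j^*a_j$, then $\omega_j=|\mu_j|$ and $\epsilon_j$ is the sign of the detuning $\mu_j$.

The spectrum of $F(\Delta)$ is symmetric about the imaginary axis, so simple imaginary eigenvalues stay imaginary under small perturbations. Fix $\bar r\in(0,1]$ such that, on $\mathcal D_{\bar r}$, the eigenvalues remain simple and imaginary, the eigenvectors can be chosen continuously, and the signs $\epsilon_j$ do not change. Put
$$\mathcal S(\Delta)=\mathrm{span}\{Q_l(\Delta):0\le l<\sigma\}. \tag{8}$$
The next two lemmas show that this space contains no nonzero positive semidefinite matrix, whereas positivity can be achieved in degree $d_*$.

**Lemma 5.** *Assume (A2). There is a constant $c>0$ such that*
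$$\lambda_{\min}(Q)\le-c\|Q\|\qquad\forall\Delta\in\mathcal D_{\bar r},\ Q\in\mathcal S(\Delta). \tag{9}$$

*Proof:* The case $\sigma=0$ is trivial. Otherwise write $Q=R\,\phi(F^2)$, where $\phi$ is a real polynomial of degree less than $\sigma$. In terms of the eigenvalues and eigenvectors of $F(\Delta)$,
$$v_j^\dagger Qv_j=\phi(-\omega_j^2)\,v_j^\dagger Rv_j .$$
If $Q\ge0$, the values of $\phi$ therefore alternate weakly in sign at $\sigma+1$ distinct points. The divided difference of order $\sigma$ at these points is zero, and all of its terms have the same sign. Each term then vanishes, and so $\phi=0$.

Thus $\lambda_{\min}(Q)<0$ whenever $\phi\neq0$. Compactness of $\mathcal D_{\bar r}$ and of the unit sphere of coefficients of $\phi$ gives (9). $\Box$

**Lemma 6.** *Assume (A1) and (A2). There is a conserved polynomial $\hat P$ of degree at most $d_*$ with $\hat P(0)>0$.*

*Proof:* Let $\nu_j=(\omega_j+\omega_{j+1})/2$, computed at $\Delta=0$, and define
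$$\Pi(\Delta)=\epsilon_1R(\Delta)\prod_{j:\,\epsilon_j\ne\epsilon_{j+1}}\left(F(\Delta)^2+\nu_j^2I\right). \tag{10}$$
This polynomial is conserved and has degree at most $2\sigma+1$. The product $\prod_j(\nu_j^2-\omega_l^2)$ over the same indices has sign $\epsilon_1\epsilon_l$. Hence the diagonal matrix $T^\dagger\Pi(0)T$ is positive definite.

It remains to find a conserved polynomial of degree at most $2m$ with the same value at zero. Write $\mathrm{adj}(sI-F(\Delta))=\sum_js^jY_j(\Delta)$. Only $2m$ rows of $F$ depend on $\Delta$, so each $Y_j$ has degree at most $2m$. For fixed $\Delta$, the $Y_j$ are monic polynomials in $F$ of degrees $0,\ldots,2n-1$. They therefore commute with $F$, and at $\Delta=0$ they span all matrices that commute with $F(0)$.

Choose real $\alpha_j$ with $J\Pi(0)=\sum\alpha_jY_j(0)$. The matrix $J^{-1}\sum\alpha_jY_j(\Delta)$ solves $F^TP+PF=0$, and so does its transpose. Its symmetric part is the required polynomial. $\Box$

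We can now state the main result. The notation $f\asymp g$ means that $f/g$ lies between two positive constants for all sufficiently small $\kappa>0$. The constants may depend on $R_0$, $C$, $N$ and $d$.

**Theorem 2.** *Assume (A1) and (A2), and define $\sigma$ and $d_*$ by (7). Then:*

1. *$r_d(\kappa)\asymp\kappa^{1/(d+1)}$ for $0\le d<d_*$.*
2. *$\liminf_{\kappa\to0}r_d(\kappa)>0$ for $d\ge d_*$. In particular, $\liminf_{\kappa\to0}r_*(\kappa)>0$.*
3. *If $\sigma\ge1$, then $r_{\rm P}(\kappa)\asymp\kappa$.*

*Proof:* Throughout, $K$ denotes positive constants independent of $\kappa$ and $r$.

*Construction of certificates.* Take $\hat P$ from Lemma 6. Since $T^\dagger\hat P(0)T$ is diagonal, $\hat P(0)v_j=(v_j^\dagger\hat P(0)v_j)u_j$. The diagonal entries of $T^\dagger(D^T\hat P(0)+\hat P(0)D)T$ are therefore
$$2\,(v_j^\dagger\hat P(0)v_j)\,\mathrm{Re}(u_j^\dagger Dv_j)<0 .$$
By (6), a suitable Hermitian matrix $P_1$ cancels all of the off-diagonal entries, so that
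$$Z:=F(0)^TP_1+P_1F(0)+D^T\hat P(0)+\hat P(0)D<0 .$$
Taking real parts, we may assume that $P_1\in\mathbb S^{2n}$.

Let $\hat P_d$ consist of the terms of $\hat P$ of degree at most $d$, and set $P=\hat P_d+\kappa P_1$. For $r,\kappa\le1$ we have, uniformly on $\mathcal D_r$,
$$P=\hat P(0)+O(r+\kappa),\qquad A^TP+PA=F^T\hat P_d+\hat P_dF+\kappa\big(Z+O(r+\kappa)\big).$$
Since $\hat P$ is conserved, $F^T\hat P_d+\hat P_dF=O(r^{d+1})$. Thus $P$ is a certificate when $\kappa$ is small and $r$ is a small multiple of $\kappa^{1/(d+1)}$. If $d\ge d_*$, then $\hat P_d=\hat P$, and $r$ can be a small constant. This proves part 2 and the lower bounds in parts 1 and 3.

*Upper bound in part 1.* Let $d<d_*$, and let $P$ be a certificate of degree $d$ on $\mathcal D_r$, where $0<r\le\bar r$. Scale it so that
$$\max_{\Delta\in\mathcal D_r}\|P(\Delta)\|=\|P(\Delta_*)\|=1 .$$
By (3), $F^TP+PF\le2\kappa\|D\|I$ on $\mathcal D_r$. Lemma 2 then gives
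$$\|F^TP+PF\|\le K\kappa\quad\text{on }\mathcal D_r. \tag{11}$$

The matrix $F^TP+PF$ is a polynomial of degree at most $d+1$. The set $\mathcal D_1$ has nonempty interior, so for such polynomials the maximum over $\mathcal D_1$ is a norm equivalent to the coefficient norm. Rescaling $\Delta$ by $r$ in (11) shows that every coefficient of $F^TP+PF$ is bounded by $K\eta$, where
$$\eta=\kappa\,r^{-d-1}.$$

The linear map $P\mapsto F^TP+PF$, acting on polynomials of degree at most $d$, has a finite dimensional domain and does not depend on $\kappa$ or $r$. The distance from $P$ to its kernel is thus at most $K\eta$. That is, there is a conserved polynomial $\tilde P$ of degree at most $d$ with
$$\|P(\Delta)-\tilde P(\Delta)\|\le K\eta\quad\text{on }\mathcal D_1. \tag{12}$$
Since $d<2m$ and $d\le2\sigma$, Lemma 4 shows that $\tilde P(\Delta_*)\in\mathcal S(\Delta_*)$. Now $P(\Delta_*)>0$, (9) and (12) imply
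$$-K\eta\le\lambda_{\min}(\tilde P(\Delta_*))\le-c\,\|\tilde P(\Delta_*)\|\le-c\,(1-K\eta). \tag{13}$$
Hence $\eta$ is bounded below by a positive constant, and so $r\le K\kappa^{1/(d+1)}$.

For small $\kappa$, this excludes $r=\bar r$. It also excludes larger $r$, because a certificate remains one on any smaller sector.

*Upper bound in part 3.* Let $P$ have the form (4), scaled as above. Write $P=P'+\frac\theta2R(\Delta)$, where $P'$ is constant. Then $F^TP+PF=F^TP'+P'F$ is affine in $\Delta$, and by (11) its coefficients are at most $K\kappa/r$. By Lemma 4, no nonzero constant matrix is conserved, so $\|P'\|\le K\kappa/r$.

Thus (12) holds with $\tilde P=\frac\theta2R$ and $\eta=\kappa/r$. Since $\sigma\ge1$, we have $\tilde P(\Delta_*)\in\mathcal S(\Delta_*)$, and (13) gives $r\le K\kappa$. $\Box$

**Observation 1.** The threshold can be $2n-1$. Suppose that $F$ is block diagonal with $2\times2$ blocks and has distinct imaginary eigenvalues. By first order perturbation theory, the $j$th pair of eigenvalues of $F+\kappa D$ has real part
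$$\tfrac\kappa2\,\mathrm{Tr}\,D_{jj}+O(\kappa^2), \tag{14}$$
where $D_{jj}$ is the $j$th diagonal block of $D$. Now take
$$H_1=\sum_{j=1}^n(-1)^jj\,a_j^*a_j,\qquad L=\sqrt\kappa\sum_{j=1}^na_j,\qquad C=I .$$
Here $D_{jj}=-\frac12I$, so (A1) and (A2) hold with $\sigma=n-1$ and $d_*=2n-1$. There is consequently a fixed sector on which this system is robustly mean square stable for all small $\kappa$, but has no certificate of degree $2n-2$.

**Observation 2.** In one natural case, degree $d_*$ recovers the exact limiting margin. Let $H_1=\sum\mu_ja_j^*a_j$ with $0<|\mu_1|<\cdots<|\mu_n|$, let $C=I$, and use the $n$ coupling operators $\sqrt\kappa\,a_j$, so that $D=-\frac12I$. Put
$$r_c=\min\{-(\mu_j+\mu_l)/2:\ \mu_j+\mu_l<0\},$$
where $j=l$ is allowed and $\min\emptyset=\infty$. Then both $r_{2\sigma+1}(\kappa)$ and $r_*(\kappa)$ tend to $r_c$ as $\kappa\to0$.

To prove this, first let $r<r_c$. Each $\nu_j$ in (10) has the form $\nu=(\mu_+-\mu_-)/2$, where $\mu_+>0>\mu_-$ have adjacent moduli. The eigenvalues of $R_0\pm i\nu J$ are
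$$\mu_l+\nu=\tfrac12(\mu_l+\mu_+)+\tfrac12(\mu_l-\mu_-),\qquad \mu_l-\nu=\tfrac12(\mu_l+\mu_-)+\tfrac12(\mu_l-\mu_+).$$
If one of these sums is nonpositive, adjacency shows that its first term is negative and its second is nonpositive. The sum is then at most $-r_c$. Thus these matrices have no eigenvalue in $[-r,0]$, and neither does $R_0$.

It follows that $R(\Delta)$ and $F(\Delta)\mp i\nu I=J(R(\Delta)\pm i\nu J)$ are nonsingular on $\mathcal D_r$. By continuity $\Pi>0$ on $\mathcal D_r$. Since $A^T\Pi+\Pi A=-\kappa\Pi$, it is a certificate for every $\kappa>0$.

If $r>r_c$, choose $j,l$ attaining the minimum. For small $\varepsilon>0$, the perturbation $H_2=r_c\sum_ka_k^*a_k+\varepsilon(a_ja_l+a_j^*a_l^*)$ is admissible. It is a resonant squeezing interaction and gives $F$ an eigenvalue with positive real part. The system is then unstable for small $\kappa$.

## V. General Perturbation Sets

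We now show that the degree in Theorem 1 cannot be reduced for any $n$. The set used is a subset of a sector and is not required to be convex. It consists of the perturbations under which the system keeps a prescribed decay rate.

**Theorem 3.** *Let $n\ge1$ and*
$$H_1=-\sum_{j=1}^n\frac{j}{n+1}\,a_j^*a_j,\qquad L=\sqrt\kappa\sum_{j=1}^na_j,\qquad C=I .$$
*Let $\mathcal E_\kappa$ be the compact set of those $\Delta\in\mathcal D_1$ for which every eigenvalue of $A(\Delta)$ has real part at most $-\kappa/4$. For all sufficiently small $\kappa>0$, the set $\mathcal E_\kappa$ contains $0$ and the system is robustly mean square stable on it, but there is no certificate of degree $4n-3$ on it.*

*Proof:* The first two assertions follow from (14) and Lemma 1. Suppose that certificates of degree $4n-3$ exist along a sequence $\kappa\to0$. Normalize their coefficient vectors and pass to a convergent subsequence. The limit is a nonzero polynomial $P$ of degree at most $4n-3$. We regard it as a function of $R=R_0+\Delta$ and show that it must be zero.

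*The limit is conserved.* The point $R=0$ corresponds to an interior point of $\mathcal D_1$. Consider the matrices
$$R=S^TBS,\qquad B=\mathrm{diag}(B_1,\ldots,B_n), \tag{15}$$
where $SJS^T=J$, $\|S-I\|<\delta$ and $\|B\|<\delta$. Each $B_j\in\mathbb S^2$ is required to be positive or negative definite, and the numbers $\pi_j=\det B_j$ to be distinct. For such $R$,
$$SAS^{-1}=JB+\kappa SDS^{-1},$$
and $JB$ has eigenvalues $\pm i\sqrt{\pi_j}$.

Fix $\delta$ so small that these $R$ correspond to points of $\mathcal D_1$ and that $\frac12\mathrm{Tr}(SDS^{-1})_{jj}<-\frac14$ for all $j$. By (14), each such point lies in $\mathcal E_\kappa$ for all small $\kappa$. Passing to the limit in (3) and using Lemma 2 with $\varepsilon=0$, we obtain
$$P(R)\ge0,\qquad F^TP+PF=0$$
at every point (15).

These points cover a nonempty open subset of $\mathbb S^{2n}$. Indeed, if $R$ is close to an admissible $B$, then $JR$ has $n$ real invariant planes close to the coordinate planes. They are mutually $J$-orthogonal, because their frequencies differ. Choosing a symplectic basis in each plane gives a representation (15) with $S$ close to $I$. The polynomial identity $F^TP+PF=0$ therefore holds everywhere.

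*Restriction to block diagonal matrices.* Lemma 4, with $m=n$, gives $P=\sum_l\phi_lQ_l$ with $\deg\phi_l\le4n-4-2l$. Fix $S$. Since $(JB_j)^2=-\pi_jI$,
$$P(S^TBS)=S^T\mathrm{diag}(\psi_1B_1,\ldots,\psi_nB_n)\,S,\qquad \psi_j=\sum_l\phi_l(S^TBS)\,(-\pi_j)^l .$$
Each $\psi_j$ is a polynomial in $B$ of degree at most $4n-4$, and two properties hold:

- (a) $\psi_j=\psi_k$ wherever $\pi_j=\pi_k$.
- (b) If $\|B\|<\delta$ and all blocks are definite, then $\psi_j\ge0$ when $B_j>0$, and $\psi_j\le0$ when $B_j<0$.

Property (a) follows from the formula for $\psi_j$. Property (b) follows from $P\ge0$, and it extends to equal determinants by continuity.

*Counting factors.* Let $k\ne j$, and consider the open region in (b) on which $B_j>0>B_k$. By (a) and (b), $\psi_j$ vanishes on the part of the quadric $\pi_j=\pi_k$ lying in this region. That part is a nonempty smooth real hypersurface. The quadratic form $\pi_j-\pi_k$ has rank six and so is irreducible. Hence it divides $\psi_j$.

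Moreover, $\psi_j\ge0$ on both sides of this hypersurface, while $\pi_j-\pi_k$ changes sign across it. The quotient must also vanish there, so $(\pi_j-\pi_k)^2$ divides $\psi_j$. These factors are coprime for different $k$, and their product has degree $4n-4$. Consequently
$$\psi_j=c_j\prod_{k\ne j}(\pi_j-\pi_k)^2$$
for a constant $c_j$, the product being $1$ if $n=1$.

Applying (b) with both signs of $B_j$ gives $c_j=0$. Thus $P$ vanishes at all of the points (15), and hence on an open set. This contradicts $P\ne0$. $\Box$

## VI. Illustrative Example

The amplifier considered in [1] has one mode, so it has no sign change. Two coupled cavities are enough to show the effect described by Theorem 2. Let
$$H_1=2a_1^*a_1-a_2^*a_2+2(a_1^*a_2+a_2^*a_1),\qquad L=\sqrt{2\kappa}\,a_2,\qquad C=[I_2\ \ 0].$$
The first cavity has uncertain detuning and squeezing, and the second is lossy. This system belongs to the class for which [1] gives a graphical Popov test.

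The normal modes have detunings $-2$ and $3$, and the corresponding values of $\mathrm{Re}(u_j^\dagger Dv_j)$ are $-4/5$ and $-1/5$. Also $F_{22}=-J$ and $F_{12}=2J$. Hence (A1) and (A2) hold, with $m=1$, $\sigma=1$ and $d_*=2$.

Put $X=2I+\Delta$. The characteristic polynomial of $A(\Delta)$ is $s^4+b_1s^3+b_2s^2+b_3s+b_4$, where
$$b_1=2\kappa,\qquad b_2=\kappa^2+9+\det X,\qquad b_3=2\kappa(4+\det X),$$
$$b_4=(\kappa^2+1)\det X+4\,\mathrm{Tr}\,X+16 .$$
For $\Delta\ge0$ these coefficients are positive, and
$$b_1b_2b_3-b_3^2-b_1^2b_4=16\kappa^2\big(\kappa^2+\det(I+\Delta)\big)>0 .$$
By the Routh–Hurwitz test, the system is mean square stable for every $\Delta\ge0$ and every $\kappa>0$. Together with Theorems 1 and 2, this gives the following margins as $\kappa\to0$.

| Lyapunov operator | Largest certifiable sector bound |
|---|---|
| Independent of $\Delta$ | $\asymp\kappa$ |
| Popov form $V+\theta H_2$ | $\asymp\kappa$ |
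| General affine dependence on $\Delta$ | $\asymp\sqrt\kappa$ |
| Degree two in $\Delta$ | bounded away from zero |
| Degree six in $\Delta$ | infinite, equal to the true margin |

## VII. Conclusions

We have measured how far the quantum Popov condition can be improved by quadratic Lyapunov operators that depend polynomially on a quadratic perturbation. For nondegenerate weakly damped systems, degree $d$ certifies a sector of exact order $\kappa^{1/(d+1)}$ below the threshold $\min\{2\sigma+1,2m\}$, and a sector of fixed size from that threshold on. A single sign change among the mode energies limits the Popov term to a bounded improvement over a fixed Lyapunov operator.

For arbitrary sets of quadratic perturbations of $n$ modes, the least degree that always gives an exact test is $4n-2$. For full sectors it lies between $2n-1$ and $4n-2$, and its precise value remains open.
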